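# Reaching Stable Pairs in a Stateful World: The Optimal Threshold and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stateful performative prediction, each round's data distribution is determined by the published classifier and the previous distribution. Brown, Hod, and Kalemaj (AISTATS 2022) proved that repeated risk minimization reaches a stable distribution-classifier pair at linear rate $\varepsilon(1+\kappa)$, provided this number is below $1$. Here $\varepsilon$ is the sensitivity of the transition map and $\kappa$ is the condition number of the loss. We improve both the threshold and the rate by changing the retraining rule. For every $\varepsilon<1$ and every smooth convex loss, our algorithm converges to a stable pair whenever one exists. No algorithm can guarantee this at $\varepsilon=1$. For almost every linear perturbation of the loss, it attains any rate above $\min\{\sqrt\varepsilon,\,2\varepsilon\sqrt\kappa\}$, although the transition map is only Lipschitz. A lower bound against all algorithms shows that this rate is optimal up to a constant factor, and exactly optimal once $\varepsilon\kappa\ge54$.

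## 1 INTRODUCTION

A lender that publishes a credit model changes the applicants it will see next. Perdomo et al. (2020) call such predictions *performative*, and ask when retraining settles on a classifier that is best for the data it induces. Brown, Hod, and Kalemaj (2022) add that applicants need time to adapt, so today's data still reflect classifiers that were withdrawn long ago. Their main theorem says that retraining in every round converges if the population's memory and its reaction to the classifier are weak enough in combination.

Two questions remain for the lender. Can it reach an equilibrium when the reaction is strong? And how fast can it get there? The second question involves a tradeoff that stateless models do not have. To locate the equilibrium, the lender must let the population settle. To move to the equilibrium, it must change the classifier, which unsettles the population again. We show that this tradeoff determines the best convergence rate.

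### 1.1 The Framework

We use the game of Brown et al. (2022). In round $t$, an institution publishes a classifier $\theta_t$ and observes the distribution
$$d_t=\mathtt{Tr}(d_{t-1};\theta_t),$$
where the *transition map* $\mathtt{Tr}$ is fixed and unknown. A pair $(d_S,\theta_S)$ is *stable* if $\mathtt{Tr}(d_S;\theta_S)=d_S$ and $\theta_S$ minimizes the expected loss on $d_S$. *Repeated risk minimization* (RRM) always publishes the best classifier for the last observed distribution.

**Example 1 (Overreaction).** Take real-valued data and the squared loss. Let $\mathtt{Tr}(d;\theta)$ be the point mass at $-\varepsilon(\bar d+\theta)$, where $\bar d$ is the mean of $d$. There is a unique stable pair for every $\varepsilon<1$. RRM multiplies the mean by $-2\varepsilon$ in each round, so it diverges from any nonzero mean when $\varepsilon>1/2$.

**Example 2 (Geometric Decay Response; Brown et al., 2022).** A fraction $\eta\in(0,1)$ of the population adapts in each round, so that $\mathtt{Tr}(d;\theta)=(1-\eta)d+\eta\mathcal D(\theta)$ for a Lipschitz response $\mathcal D$.

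**Example 3 (Updates Unsettle the Population).** Each individual has a hidden type, which shows in the data only while that individual is settled. The unsettled fraction decays geometrically, and every change of classifier increases it. We analyze this example in Section 3.

### 1.2 Our Results

Write $\mathcal W$ for the Wasserstein-1 distance and $\|\cdot\|$ for the Euclidean or operator norm.

**Definition 1 (Brown et al., 2022).** The transition map is *$\varepsilon$-jointly sensitive* if, for all $d,d',\theta,\theta'$,
$$\mathcal W(\mathtt{Tr}(d;\theta),\mathtt{Tr}(d';\theta'))\le\varepsilon\mathcal W(d,d')+\varepsilon\|\theta-\theta'\|.$$

For a $\beta$-jointly smooth, $\gamma$-strongly convex loss, let $\kappa=\beta/\gamma\ge1$. Theorem 4 of Brown et al. shows that RRM converges at rate $\alpha=\varepsilon(1+\kappa)$ if $\alpha<1$. Our rate is
$$\lambda_\star=\min\{\sqrt\varepsilon,\;2\varepsilon\sqrt\kappa\},$$
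where $\kappa=\infty$ for a loss that is only convex. We always have $\lambda_\star\le\alpha$, with strict inequality when $\kappa>1$.

**Theorem 1 (Informal, see Theorem 4).** *Let $\varepsilon<1$ and let the loss be smooth and convex. There is an algorithm whose deployed pairs converge to a stable pair whenever one exists. For almost every linear perturbation of the loss, it attains any prescribed rate $\lambda>\lambda_\star$.*

There is no condition on $\kappa$. Rescaling the data changes the second constant in Definition 1 at the price of a larger $\beta$. The theorem therefore covers every Lipschitz transition map that contracts the state, including Example 2 for all $\eta$. By comparison, $\alpha<1$ forces $\varepsilon<1/2$.

This algorithm includes a global search, which can take long. When $\alpha<1$, RRM can replace the search.

**Theorem 2 (Informal, see Theorem 5).** *If $\alpha<1$, an accelerated form of RRM keeps the asymptotic rate $\alpha$ on every instance. Under a small random perturbation of the loss, it attains rate $\lambda>\lambda_\star$ after a burn-in that is bounded uniformly over all transition maps.*

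As $\alpha\to1$, the earlier bound needs about $1/(1-\alpha)$ rounds to shrink the error by a constant factor. After the burn-in, ours halves the error bound every two rounds, however close $\alpha$ is to $1$.

**Theorem 3 (Informal, see Theorems 6 and 7).** *No algorithm attains a rate below $\min\{\sqrt\varepsilon,\varepsilon\sqrt{\kappa/54}\}$ for every transition map and almost every perturbation. Neither the condition $\varepsilon<1$ nor the words "almost every" can be removed from Theorem 1.*

### 1.3 Related Work

The closest work is Brown et al. (2022), whose theorem is still the general guarantee for stable pairs in the survey of Kehrenberg et al. (2026). Holding a classifier fixed while the population settles is the idea behind their Delayed RRM. Li and Wai (2022) analyze stochastic approximation with Markovian data and weak feedback. Ray et al. (2022) and Izzo et al. (2022) seek optimal classifiers in structured stateful models, and the latter also estimate the long-run response by finite differences. Hardt (2026) studies retraining when the data contain a signal that the classifier does not affect.

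In the stateless model, Khorsandi et al. (2024) prove that the known rates of RRM are tight and improve on them by reusing old data. Anagnostides et al. (2026) give an ellipsoid method that works up to the contraction threshold. Just beyond the threshold they prove PPAD-hardness and a query lower bound exponential in the dimension, so a long initial search cannot be avoided in general. Farina and Perdomo (2026a) bypass this barrier by relaxing the goal to stable mixtures and, in the stateful model, to sequences that are stable on average. They later find stateless mixtures with $\widetilde O(p\log(1/\delta))$ deployments, for dimension $p$ and accuracy $\delta$, and ask about deployment counts in the stateful model (Farina and Perdomo, 2026b). We keep the original goal of convergence to a single pair. Our rate does not depend on $p$, although our burn-in does.

Several of our tools are classical. We handle constraints with the normal map of Robinson (1992). Combining a global fixed point search with Newton steps goes back at least to Saigal and Todd (1978), and safeguarding an accelerated iteration by a convergent one is standard (e.g., Zhang et al., 2020). Generic regularity under linear perturbations appears in Spingarn and Rockafellar (1979). Attias et al. (2025) give a smoothed analysis of fixed points of smooth maps. Our Lemma 6 is a quantitative differentiation estimate in the spirit of Dorronsoro (1985). The fixed point methods just cited evaluate a map that has no memory, so they do not face the tradeoff that produces $\sqrt\varepsilon$.

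## 2 FRAMEWORK AND MAIN RESULTS

Let $\Theta\subseteq\mathbb R^p$ be nonempty, closed and convex, with Euclidean projection $\Pi$. States are distributions with finite first moment on a closed set $\mathcal Z\subseteq\mathbb R^m$. The risk $R(d,\theta)=\mathbb E_{z\sim d}\,\ell(z;\theta)$ is assumed finite, and $\nabla$ denotes the gradient in $\theta$.

The loss is *$\beta$-jointly smooth* if $\nabla\ell$ is $\beta$-Lipschitz in $\theta$ and $\beta$-Lipschitz in $z$. It is *$\gamma$-strongly convex* if $\ell(z;\theta)-\gamma\|\theta\|^2/2$ is convex in $\theta$. In that case $G(d)$ denotes the minimizer of $R(d,\cdot)$, and RRM plays $\theta_t=G(d_{t-1})$. We measure the distance to a stable pair by
$$\mathrm{err}_t=\mathcal W(d_t,d_S)+\|\theta_t-\theta_S\|\quad(t\ge1),\qquad \mathrm{err}_0=\mathcal W(d_0,d_S).$$

### 2.1 Stable Pairs as Zeros of a Residual

Let $0<\varepsilon<1$. By Banach's theorem, $\mathtt{Tr}(\cdot\,;\theta)$ has a unique fixed point $d_\theta$. Define the *residual* $V:\mathbb R^p\to\mathbb R^p$ by
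$$V(x)=\nabla R(d_{\Pi x},\Pi x)+x-\Pi x.$$
For a convex loss, $(d_\theta,\theta)$ is stable exactly when $-\nabla R(d_\theta,\theta)$ lies in the normal cone of $\Theta$ at $\theta$. This cone is $\{x-\theta:\Pi x=\theta\}$. Stable pairs therefore correspond to zeros $x^*$ of $V$, through $\theta_S=\Pi x^*$ and $x^*=\theta_S-\nabla R(d_S,\theta_S)$. If $\Theta$ is bounded, a stable pair exists by Brouwer's theorem applied to $\theta\mapsto\Pi(\theta-\nabla R(d_\theta,\theta))$.

**Definition 2 (Regular pair).** A stable pair is *regular* if $V$ is differentiable at the corresponding zero and its derivative there is invertible.

**Definition 3 (Tilt).** For $c\in\mathbb R^p$, the *tilted loss* is $\ell_c(z;\theta)=\ell(z;\theta)-\langle c,\theta\rangle$.

A tilt preserves $\beta$ and $\gamma$ and replaces $V$ by $V-c$.

### 2.2 Convergence for Every $\varepsilon<1$

The institution cannot evaluate $V$, but it can approximate it. The procedure $\mathbf{Probe}(x,N)$ publishes $\Pi x$ for $N$ rounds and returns $\nabla R(d,\Pi x)+x-\Pi x$, where $d$ is the last distribution observed.

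Fix a target rate $\lambda$. A *sprint* estimates the derivative of $V$ once and then takes a Newton step every $r$ rounds. It gives up if the steps fail to shrink at the target rate.

> **Algorithm 1: $\mathbf{Sprint}(x,s,N,r)$**
>
> 1. For $i=1,\dots,p$, let $v^{(i)}=\mathbf{Probe}(x+s\mathbf e_i,N)$.
> 2. Let $x_0=x$ and $v_0=\mathbf{Probe}(x,N)$.
> 3. Let $A$ have columns $(v^{(i)}-v_0)/s$. If $A$ is singular, return.
> 4. For $k=0,1,2,\dots$:
>    - Let $x_{k+1}=x_k-A^{-1}v_k$.
>    - (Test $k$.) If $\|x_{k+1}-x_k\|>Ns\lambda^{rk}$, return.
>    - Let $v_{k+1}=\mathbf{Probe}(x_{k+1},r)$.

A successful sprint never returns. A depth-first search supplies the starting points.

> **Algorithm 2: Search and Sprint**
>
> For $M=1,2,\dots$, run *pass $M$* by calling $\mathbf{Explore}([-M,M]^p,0)$.
>
> $\mathbf{Explore}(Q,n)$:
> 1. Let $x$ be the center of $Q$, let $s$ be its diameter, and let $N=(M+n)^2$.
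> 2. If $\|\mathbf{Probe}(x,N)\|>Ms$, return.
> 3. For $r=1,\dots,n$, call $\mathbf{Sprint}(x,s,N,r)$.
> 4. Split $Q$ into $2^p$ closed cubes $Q'$ of half the side length, and call $\mathbf{Explore}(Q',n+1)$ on each in turn.

**Theorem 4.** *Suppose the transition map is $\varepsilon$-jointly sensitive with $0<\varepsilon<1$, and the loss is convex and $\beta$-jointly smooth. Let $\lambda\in(\lambda_\star,1)$.*

*(a) If a stable pair exists, then from every $d_0$ the pairs $(d_t,\theta_t)$ of Algorithm 2 converge to a stable pair.*

*(b) If this limit is regular, then $\mathrm{err}_t=O(\lambda^t)$.*

*(c) For Lebesgue-almost every $c$, all stable pairs of $\ell_c$ are regular.*

The constant in (b) depends on the instance. To see where the square root comes from, let $h_k$ be the error of $x_k$. Moving to $x_k$ disturbs the population by about $h_{k-1}$. After $r$ rounds, the remainder of this disturbance corrupts the next step, so $h_{k+1}\approx\varepsilon^rh_{k-1}$. The error thus shrinks by $\varepsilon^r$ every $2r$ rounds.

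The algorithm uses distributions only through mean gradients, so it also works with samples.

**Corollary 1.** *Assume in addition that $\mathbb E_{z\sim d}\|\nabla\ell(z;\theta)-\nabla R(d,\theta)\|^2$ is bounded over all reachable $(d,\theta)$. Let a probe that ends in round $t$ average the gradient over $\lceil t^2\lambda^{-2t}\rceil$ fresh samples from $d_t$. Then Theorem 4(a) and (b) hold almost surely.*

A regular limit is therefore approached to distance $\delta$ with $O(\delta^{-2}\log^2(1/\delta))$ samples in total, where the constant is random. The finite-sample theorem of Brown et al. assumes $2\alpha<1$ and uses on the order of $\delta^{-m}$ samples per round.

### 2.3 Accelerating Repeated Risk Minimization

When $\alpha<1$, no search is needed.

> **Algorithm 3: RRM with Sprints**
>
> For *epochs* $n=1,2,\dots$:
> 1. Run RRM for $n^2$ rounds. Let $t$ be the last of them, and let $s_n=\mathcal W(d_t,d_{t-1})$.
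> 2. If $s_n>0$, call $\mathbf{Sprint}(\theta_t-\nabla R(d_t,\theta_t),\,s_n,\,n,\,r)$.

**Theorem 5.** *Suppose the transition map is $\varepsilon$-jointly sensitive, the loss is $\beta$-jointly smooth and $\gamma$-strongly convex, and $0<\alpha<1$. Let $\lambda\in(\lambda_\star,1)$. There are $r$ and $C$, depending only on $p,\varepsilon,\beta,\gamma,\lambda$, for which Algorithm 3 has the following guarantees.*

*(a) On every instance, $\mathrm{err}_t\le\max\{\alpha,\lambda\}^{\,t-Ct^{2/3}}\,\mathrm{err}_0$ for all $t$.*

*(b) Let $\zeta\in(0,1)$ and $\rho>0$. Draw $c$ uniformly from the ball $\|c\|\le\rho$ and run the algorithm on $\ell_c$. With probability at least $1-\zeta$, for all $t$,*
$$\mathrm{err}_t\le\lambda^{t-T}\,\mathrm{err}_0,\qquad T=C\bigl(\zeta^{-3}+\log(1+\mathrm{err}_0/\rho)\bigr).$$

In (b), errors refer to the stable pair of $\ell_c$. This pair lies within $O(\rho)$ of the original one by Lemmas 1 and 2, and $\rho$ enters the burn-in only logarithmically.

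## 3 UPDATES UNSETTLE THE POPULATION

We now make Example 3 precise. Fix $\varepsilon\in(0,1)$ and $\kappa\ge1$. Let $\Theta=[0,1]$, $\mathcal Z=\{-1,0,1,3,4\}$, and
$$\ell(z;\theta)=\tfrac12\theta^2-\kappa\,\theta z\,\mathbf 1\{|z|\le1\}.$$
This loss has $\gamma=1$ and $\beta=\kappa$.

Part of the population is indexed by $v\in(0,1/4]$, with mass density $1/\kappa$. Let $h_j=3^{-j}/4$, and let $\sigma=(\sigma_1,\sigma_2,\dots)$ be a sequence of signs. An individual $v\in(h_j,h_{j-1}]$ has type $\sigma(v)=\sigma_j$. For $u\in[0,1/4]$ and $b\in[0,1/2]$, define a distribution $P(u,b)$ as follows:

- Individuals $v\le u$ are unsettled and sit at $0$.
- Individuals $v>u$ sit at $\sigma(v)$.
- Of the remaining population, mass $b$ sits at $4$ and the rest sits at $3$.

For an arbitrary $d$, put $u(d)=\kappa\,d(\{0\})$ and $b(d)=d(\{4\})$. The game starts at $d_0=P(1/4,0)$, and
$$\mathtt{Tr}(d;\theta)=P\Bigl(\min\Bigl\{\tfrac14,\ \varepsilon u(d)+\varepsilon\kappa\bigl|\tfrac{\varepsilon\theta}2-b(d)\bigr|\Bigr\},\ \tfrac{\varepsilon\theta}2\Bigr).$$
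Thus $b$ records the previous classifier, and $u$ grows when the classifier changes.

**Theorem 6.** *This transition map is $\varepsilon$-jointly sensitive. For each $c\in[1/4,3/4]$, the loss $\ell_c$ has a unique stable pair, and this pair is regular. For every randomized algorithm, even one that knows everything except $\sigma$, there is a $\sigma$ such that for almost every $c\in[1/4,3/4]$, almost surely,*
$$\limsup_{t\to\infty}\mathrm{err}_t^{1/t}\ge\min\bigl\{\sqrt\varepsilon,\ \varepsilon\sqrt{\kappa/54}\bigr\}.$$

The right side is always within a factor of $15$ of $\lambda_\star$, and it equals $\lambda_\star=\sqrt\varepsilon$ when $\varepsilon\kappa\ge54$. The other restrictions in Theorem 4 are also needed.

**Theorem 7.** *(a) There is an instance with $\varepsilon=1$ that has a stable pair, but on which no algorithm converges.*

*(b) For every $\varepsilon\in(0,1)$ and every randomized algorithm, there is an instance with $\Theta=[0,1]$, $\kappa=2/\varepsilon$ and a unique stable pair on which $\limsup_t\mathrm{err}_t^{1/t}\ge1$ with probability at least $1/2$.*

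## 4 DISCUSSION

The condition $\varepsilon(1+\kappa)<1$ is a limitation of RRM. An institution that is free to choose its retraining rule can reach a stable pair, if there is one, for all $\varepsilon<1$. Under strong feedback, the best generic convergence exponent is exactly half the exponent at which the population forgets.

Three gaps remain. For $\varepsilon\kappa<54$, we determine the best rate only up to a constant factor. For $\alpha\ge1$, we have no uniform bound on the burn-in. For $\alpha<1$, our proof of Theorem 5(b) uses a covering argument that makes $C$ at least exponential in $p$, and we do not know whether a polynomial bound holds.

## 5 SOCIETAL IMPACT

Our algorithms publish some classifiers only to measure the response, and those classifiers may serve people badly. A stable pair also need not be fair or desirable. The results describe what can be reached in an abstract model, and they do not account for these costs.

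---

# Supplementary Material

## A PROOFS OF THEOREMS

We begin with the lemmas behind the two upper bounds. Put
$$\bar\varepsilon=\frac{\varepsilon}{1-\varepsilon},\qquad\Lambda=1+\frac\beta{1-\varepsilon},\qquad q=\varepsilon^r,\qquad\nu=\lambda^r.$$
Since $\lambda>\lambda_\star>\varepsilon$, we have $q<\nu$. Iterating Definition 1 gives, for all $\theta\in\Theta$ and $t_0\le t$,
$$\mathcal W(d_t,d_\theta)\le\varepsilon^{t-t_0}\mathcal W(d_{t_0},d_\theta)+\sum_{i=t_0+1}^t\varepsilon^{t-i+1}\|\theta_i-\theta\|.\tag{1}$$
Joint smoothness and a coupling of $d$ with $d'$ give
$$\|\nabla R(d,\theta)-\nabla R(d',\theta')\|\le\beta\mathcal W(d,d')+\beta\|\theta-\theta'\|.\tag{2}$$
If a probe at $x$ ends in round $t$, we call $\mathcal W(d_t,d_{\Pi x})$ its *lag*. By (2), its output differs from $V(x)$ by at most $\beta$ times its lag.

**Lemma 1 (Perdomo et al., 2020; Brown et al., 2022).** *We have $\mathcal W(d_\theta,d_{\theta'})\le\bar\varepsilon\|\theta-\theta'\|$. For a strongly convex loss, $\|G(d)-G(d')\|\le\kappa\mathcal W(d,d')$. Hence $d\mapsto\mathtt{Tr}(d;G(d))$ is $\alpha$-Lipschitz, and there is exactly one stable pair if $\alpha<1$.*

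**Lemma 2.** *The residual is $\Lambda$-Lipschitz. If $\alpha<1$, let $\mu_0=\gamma(1-\alpha)/(1-\varepsilon)$ and $B_0=1+\Lambda/\mu_0$. Then, for all $x,y$,*
$$\mu_0\|\Pi x-\Pi y\|\le\|V(x)-V(y)\|,\qquad\|x-y\|\le B_0\|V(x)-V(y)\|.$$

*Proof.* Let $H(\theta)=\nabla R(d_\theta,\theta)$. By (2) and Lemma 1, $H$ is $(\Lambda-1)$-Lipschitz. Both $\Pi$ and $I-\Pi$ are nonexpansive, which gives the first claim.

Strong convexity, (2) and Lemma 1 give $\langle H(\theta)-H(\theta'),\theta-\theta'\rangle\ge(\gamma-\beta\bar\varepsilon)\|\theta-\theta'\|^2$, and $\gamma-\beta\bar\varepsilon=\mu_0$. The projection inequality gives $\langle(x-\Pi x)-(y-\Pi y),\Pi x-\Pi y\rangle\ge0$. Adding the two and applying Cauchy–Schwarz proves the first displayed bound. The second follows from the identity $x=V(x)+\Pi x-H(\Pi x)$. ∎

**Lemma 3.** *If a sprint never returns, then $(d_t,\theta_t)$ converges to a stable pair and $\mathrm{err}_t=O(\lambda^t)$.*

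*Proof.* All tests pass, so $x_k$ converges to some $x^*$ with $\|x_k-x^*\|=O(\nu^k)$. Thus $\|\theta_t-\Pi x^*\|=O(\lambda^t)$. By (1) and $\lambda>\varepsilon$, also $\mathcal W(d_t,d_{\Pi x^*})=O(\lambda^t)$. It follows that $v_k\to V(x^*)$. Since $v_k=A(x_k-x_{k+1})\to0$, we get $V(x^*)=0$. ∎

Call $r$ *adequate for $\mu>0$* if
$$\Gamma:=\frac{\beta\bar\varepsilon}{\mu}\,q\Bigl(1+\frac{1-q}{\nu-q}\Bigr)<\nu.$$

**Lemma 4.** *If $\lambda>\sqrt\varepsilon$, then for every $\mu>0$ all large $r$ are adequate. If $\lambda_\star<\lambda\le\sqrt\varepsilon$, then $\alpha<1$ and $r=1$ is adequate for $\mu_0$.*

*Proof.* In the first case, $\Gamma/\nu=O(q/\nu^2)=O((\varepsilon/\lambda^2)^r)\to0$.

In the second case, $\lambda_0:=2\varepsilon\sqrt\kappa<\lambda\le\sqrt\varepsilon$. Hence $\eta:=\varepsilon\kappa<1/4$ and $\alpha\le2\eta<1$. For $r=1$ and $\mu=\mu_0$,
$$\Gamma=\frac{\kappa\varepsilon^2}{1-\alpha}\Bigl(1+\frac{1-\varepsilon}{\lambda-\varepsilon}\Bigr).$$
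This decreases in $\lambda$, so it suffices to show that its value at $\lambda_0$ is at most $\lambda_0$. Let $y=\kappa^{-1/2}\in(0,1]$. Then $\varepsilon=\eta y^2$, $\lambda_0=2\eta y$ and $\alpha=\eta(1+y^2)$. The required inequality becomes
$$2(2-y)\bigl(1-\eta(1+y^2)\bigr)-1-2\eta y(1-y)\ge0.$$
The left side decreases in $\eta$, and at $\eta=1/4$ it equals $(1-y)(4-y^2)/2\ge0$. ∎

For $0\le a\le b$, say that a map $f$ is *$\xi$-flat at $x$ on $[a,b]$* if there is a matrix $J$ such that
$$\|f(y)-f(x)-J(y-x)\|\le\xi\max\{\|y-x\|,a\}\quad\text{whenever }\|y-x\|\le b.$$

**Lemma 5.** *Fix $B,\mu>0$, $C_0\ge1$, and an $r$ that is adequate for $\mu$. Let $C_1=1+C_0+5B\Lambda C_0$. There is $\xi\in(0,1)$, depending only on these numbers and on $p,\varepsilon,\beta,\lambda$, with the following property. Let $x^*$ be a zero of $V$ with stable pair $(d_S,\theta_S)$, let $K\ge0$ be an integer, and call $\mathbf{Sprint}(x,s,N,r)$ in state $d$. Suppose that:*

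1. *$\|x-x^*\|\le C_0s$, $\;N\ge1/\xi$, and $\varepsilon^N(\mathcal W(d,d_S)+s)\le\xi s$;*
2. *$\|y-x^*\|\le B\|V(y)\|$ and $\mu\|\Pi y-\theta_S\|\le\|V(y)\|$ whenever $\|y-x^*\|\le C_1s$;*
3. *$V$ is $\xi$-flat at $x^*$ on $[s\nu^K,C_1s]$.*

*Then $A$ is invertible and tests $0,\dots,K$ pass. This remains true if each $v^{(i)}$ carries an extra error of at most $\xi s$ and each $v_k$ carries an extra error of at most $\xi s\nu^k$.*

*Proof.* Constants in $O(\cdot)$ depend only on the listed parameters, and not on $\xi$ or $K$. We choose $\xi$ small in terms of them. Let $J$ be the matrix from condition 3.

*The matrix $A$.* The first $p+1$ probes are at points within $(C_0+1)s$ of $x^*$. By Lemma 1, the corresponding fixed point distributions are within $O(s)$ of $d_S$. The first probe therefore has lag at most $\varepsilon^N(\mathcal W(d,d_S)+O(s))=O(\xi s)$, and it leaves the state within $O(s)$ of $d_S$. Repeating this argument, all $p+1$ probes have lag $O(\xi s)$. Together with flatness, this gives $\|A-J\|=O(\xi)$.

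Applying conditions 2 and 3 on the sphere $\|y-x^*\|=C_1s$ shows that $\|Jh\|\ge(1/B-\xi)\|h\|$ for all $h$. For small $\xi$, the matrix $A$ is thus invertible with $\|A^{-1}\|\le2B$.

*The induction.* Let $D=\Lambda C_0s$. We prove
$$\|V(x_k)\|\le D\nu^k\quad\text{and}\quad\|x_k-x^*\|\le BD\nu^k.\tag{3}$$
For $k=0$, this follows from Lemma 2 and condition 2. Suppose (3) holds up to some $k\le K$ and the earlier tests passed. Let $w_j$ be the lag of the probe at $x_j$. Write $\vartheta_j=\Pi x_j$, and set $\vartheta_j=\vartheta_0$ for $j<0$.

Apply (1) with $\theta=\vartheta_k$, starting at the end of the probe at $x_0$. The initial term is at most $q^k(w_0+\bar\varepsilon\|\vartheta_0-\vartheta_k\|)$. For $1\le j\le k$, the $r$ rounds spent at $\vartheta_j$ have total weight $\bar\varepsilon(1-q)q^{k-j}$. Since $q^k=\sum_{i\ge k}(1-q)q^i$, we obtain
$$w_k\le q^kw_0+\bar\varepsilon(1-q)\sum_{i\ge1}q^i\|\vartheta_{k-i}-\vartheta_k\|.$$
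By condition 2 and (3), $\|\vartheta_{k-i}-\vartheta_k\|\le D(\nu^{k-i}+\nu^k)/\mu$. Summing the two geometric series gives $\beta w_k\le\beta q^kw_0+\Gamma D\nu^k$. Hence, including any extra error,
$$\|v_k-V(x_k)\|\le(\Gamma+O(\xi))D\nu^k.\tag{4}$$

For small $\xi$ we get $\|v_k\|\le2D\nu^k$, so $\|x_{k+1}-x_k\|\le4BD\nu^k$. Test $k$ passes once $1/\xi\ge4B\Lambda C_0$. Moreover, $\|x_{k+1}-x^*\|\le5BD\nu^k\le C_1s$, so flatness applies to both $x_k$ and $x_{k+1}$. Using $\|A-J\|=O(\xi)$ and $\nu^K\le\nu^k$,
$$V(x_{k+1})=V(x_k)+A(x_{k+1}-x_k)+O(\xi D\nu^k)=V(x_k)-v_k+O(\xi D\nu^k).$$
By (4) and $\Gamma<\nu$, this has norm at most $D\nu^{k+1}$ for small $\xi$. Condition 2 gives the other half of (3). ∎

The last lemma is needed only for Theorem 5(b). It uses the following case of the jump inequality of Jones, Seeger, and Wright (2008). For $g\in L^2(\mathbb R^p)$, let $g_s(x)$ be the average of $g$ over the ball of radius $s$ around $x$. Let $\mathcal N_\tau g(x)$ be the supremum of those $n$ for which there are radii $s_1<s_1'\le s_2<\dots\le s_n<s_n'$ in $2^{\mathbb Z}$ with $|g_{s_i}(x)-g_{s_i'}(x)|>\tau$ for every $i$. Then
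$$\tau^2\int\mathcal N_\tau g\le C_p\|g\|_{L^2}^2.\tag{5}$$

**Lemma 6.** *Let $f:\mathbb R^p\to\mathbb R^p$ be $\Lambda$-Lipschitz and let $\xi,\rho,L>0$. Let $Z(x)$ be the supremum of the number of pairwise disjoint intervals $[a,2b]\subset(0,\rho]$, with $a\le b$, such that $f$ is not $\xi$-flat at $x$ on $[a,b]$. On any ball of radius $L\rho$, the function $Z$ is bounded by a measurable function whose integral is at most $C\rho^p$, where $C=C(p,\Lambda,\xi,L)$.*

*Proof.* Rescale so that $\rho=1$. Subtract from $f$ its value at the center of the ball, and multiply by a cutoff that equals $1$ within distance $1$ of the ball. This does not change $Z$ on the ball. Now $f$ is compactly supported and $\Lambda'$-Lipschitz, with $\Lambda'=O(1)$ and $\|Df\|_{L^2}=O(1)$.

For $s\in2^{\mathbb Z}$, let $J_s(x)$ be the average of $Df$ over the ball of radius $s$ around $x$. For $\|y\|\le1$, put
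$$E_{s,y}(x)=\frac{f(x+sy)-f(x)}s-J_s(x)y.$$
If $\chi$ is the uniform distribution on the unit ball, then
$$\widehat{E_{s,y}}(\omega)=\Bigl(\frac{e^{is\langle y,\omega\rangle}-1}{s}-i\langle y,\omega\rangle\widehat\chi(s\omega)\Bigr)\widehat f(\omega).$$
We have $\widehat\chi(\omega)=1+O(\|\omega\|)$ and $\widehat\chi(\omega)=O(1/\|\omega\|)$. The multiplier is therefore $O(\|\omega\|\min\{s\|\omega\|,1/(s\|\omega\|)\})$. Plancherel's theorem gives
$$\sum_{s\in2^{\mathbb Z}}\|E_{s,y}\|_{L^2}^2=O(\|Df\|_{L^2}^2)=O(1).$$

Fix a finite $\xi/(16\Lambda')$-net of the unit ball. Call $s$ *rough at $x$* if $\|E_{s,y}(x)\|>\xi/8$ for some $y$ in the net. By Chebyshev's inequality, the number of rough radii has integral $O(1)$. If $s$ is not rough, then $\|E_{s,y}(x)\|\le\xi/4$ for all $\|y\|\le1$, because $E_{s,y}(x)$ is $2\Lambda'$-Lipschitz in $y$.

Suppose that no dyadic $s\in[a,2b]$ is rough, and that the matrices $J_s(x)$ for these $s$ are within $\xi/4$ of each other. Let $J$ be one of them. Given $\|h\|\le b$, let $l=\max\{\|h\|,a\}$ and take a dyadic $s\in[l,2l)$. Then
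$$\|f(x+h)-f(x)-Jh\|\le\xi s/4+\xi\|h\|/4\le\xi l,$$
so $f$ is $\xi$-flat at $x$ on $[a,b]$.

Each interval counted by $Z(x)$ therefore contains a rough radius, or two dyadic radii at which some entry of $J_s(x)$ differs by more than $\xi/(4p)$. Applying (5) to the $p^2$ entries of $Df$ completes the proof. ∎

### A.1 Proof of Theorem 4

If some sprint never returns, Lemma 3 gives (a) and (b). Assume from now on that every sprint returns. We show that the pairs converge to a stable pair that is not regular, which proves (a) and (b) in this case too. Constants in this proof may depend on the instance.

*Accuracy of the probes.* In pass $M$ at depth $n$, we have $s=2\sqrt p\,M2^{-n}$. The points probed in steps 2 and 3 of $\mathbf{Explore}$ lie within $Ns/(1-\lambda)=O(M^3)$ of the center of the cube. By (1), every state up to and during pass $M$ is therefore within $O(M^3)$ of $d_{\Pi0}$. Consequently, the probe in step 2 has error $O(M^3\varepsilon^{(M+n)^2})$. This is $o(s)$ as $M+n\to\infty$.

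*Some pass never ends.* Let $x^\circ$ be a zero of $V$. For large $M$, the cube $[-M,M]^p$ contains $x^\circ$, and at every cube containing $x^\circ$ the probe in step 2 has norm at most $\Lambda s+s\le Ms$. If pass $M$ ended, it would have visited such a cube at every depth in finitely many rounds. So this pass or an earlier one never ends. Fix $M$ to be the endless pass.

*Convergence.* A call of $\mathbf{Explore}$ that never returns makes exactly one recursive call that never returns. These calls give nested cubes $Q_0\supset Q_1\supset\cdots$, which intersect in a point $x^*$. Once $Q_n$ is entered, only its subcubes are visited. Since $s\to0$ and $Ns\to0$ with the depth, all probed points converge to $x^*$. Thus $\theta_t\to\Pi x^*$, and (1) gives $d_t\to d_{\Pi x^*}$. Each $Q_n$ survived step 2, so the residual at its center has norm at most $Ms+o(s)\to0$. Hence $V(x^*)=0$, and the limit is a stable pair.

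*The limit is not regular.* Suppose $V$ has an invertible derivative $J$ at $x^*$. Let $B=2\|J^{-1}\|$, so that $\|y-x^*\|\le B\|V(y)\|$ near $x^*$. Take $\mu=1/B$ if $\lambda>\sqrt\varepsilon$, and $\mu=\mu_0$ otherwise. By Lemmas 2 and 4, both inequalities in condition 2 of Lemma 5 hold near $x^*$, and some $r$ is adequate for $\mu$. Take $C_0=1$ and the resulting $\xi$.

For large $n$, the algorithm calls a sprint with this $r$ at $Q_n$. Condition 1 holds because the states are bounded and $\varepsilon^N=o(s)$. Condition 2 holds because $s\to0$. By differentiability, $V$ is $\xi$-flat at $x^*$ on $[0,C_1s]$, so condition 3 holds for every $K$. This sprint never returns, a contradiction.

*Part (c).* Let $E$ be the set of points where $V$ is not differentiable or has a singular derivative. The points of the first kind form a null set by Rademacher's theorem, and Lipschitz maps of $\mathbb R^p$ send null sets to null sets. The points of the second kind have a null image by the area formula. So $V(E)$ is null. If $c\notin V(E)$, then no zero of $V-c$ lies in $E$. ∎

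### A.2 Proof of Corollary 1

By Chebyshev's inequality, conditionally on the past, the sampling error in round $t$ exceeds $\lambda^t$ with probability $O(t^{-2})$. By Borel–Cantelli, there is almost surely a finite $C$ such that the error in every round $t$ is at most $C\lambda^t$.

A probe of length $N$ ends in a round $t\ge N$, and the probe for $v_k$ ends in a round $t\ge N+rk$. Their sampling errors are at most $C\lambda^N$ and $C\lambda^N\nu^k$, respectively. Since $\lambda^N=o(s)$ as $M+n\to\infty$, the probes in Section A.1 still have error $o(s)$, and for large $n$ the extra errors are of the size that Lemma 5 allows. Lemma 3 needs only that the sampling errors tend to zero. The proof of Theorem 4 therefore applies. ∎

### A.3 Proof of Theorem 5

Choose $r$ adequate for $\mu_0$ by Lemma 4. In this proof, constants depend only on $p,\varepsilon,\beta,\gamma,\lambda$. Let $x^*$ be the unique zero of the residual.

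*The RRM phase.* Suppose epoch $n$ starts with the state at distance $E_n$ from $d_S$. By Lemma 1, the error in its $i$-th RRM round is $O(\alpha^iE_n)$. In the last such round $t$, the triangle inequality gives
$$(1-\alpha)\mathcal W(d_{t-1},d_S)\le s_n\le2\mathcal W(d_{t-1},d_S)=O(\alpha^{n^2}E_n).\tag{6}$$
If $s_n=0$, the stable pair has been reached and is never left. Otherwise, by (2) and (6), the sprint starts with $\mathcal W(d_t,d_S)=O(s_n)$ and $\|x-x^*\|\le C_0s_n$ for a constant $C_0\ge1$.

*The sprint, whether or not it fails.* Write $s=s_n$. The first $p+1$ probes are at points within $O(s)$ of $x^*$ and have lag $O(s)$, so $\|A\|=O(1)$. Suppose $x_k$ is probed, where $k\ge1$. Then tests $0,\dots,k-1$ passed, so the lags satisfy $w_j\le q(w_{j-1}+\bar\varepsilon ns\nu^{j-1})$ for $1\le j\le k$. As $q<\nu$, this gives $w_j=O(ns\nu^j)$. Since $v_{k-1}=A(x_{k-1}-x_k)$,
$$\|V(x_k)\|\le\|v_{k-1}\|+\beta w_{k-1}+\Lambda\|x_k-x_{k-1}\|=O(ns\nu^k).$$
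Lemma 2 gives $\|\Pi x_k-\theta_S\|=O(ns\nu^k)$. By (1), the error in the $i$-th round of the sprint is therefore
$$O\bigl(n\,s_n\,\lambda^{\,i-(p+1)n}\bigr).\tag{7}$$

*Part (a).* By (6) and (7), the error in the $i$-th round of epoch $n$ is at most $e^{O(n)}\max\{\alpha,\lambda\}^iE_n$. Round $t$ belongs to an epoch $n=O(t^{1/3})$. Multiplying over epochs gives a total overhead of $e^{O(n^2)}=e^{O(t^{2/3})}$.

*Part (b).* Apply Lemma 5 with $B_0$, $\mu_0$ and $C_0$. Condition 2 holds everywhere by Lemma 2, and condition 1 holds for all $n$ above a constant. Suppose the sprint in such an epoch returns. Let $K_n$ be the index of the failed test, with $K_n=0$ if $A$ is singular. Then the residual is not $\xi$-flat at $x^*$ on $[s_n\nu^{K_n},C_1s_n]$.

This sprint lasts $(p+1)n+rK_n$ rounds. By (6) and (7),
$$s_{n+1}=O\bigl(\alpha^{(n+1)^2}n\,s_n\nu^{K_n}\bigr).$$
So $2C_1s_{n+1}<s_n\nu^{K_n}$ for $n$ above a constant. Also, the sprint of epoch $n$ starts after at least $n^3/3$ rounds. By (a) and (6), we have $2C_1s_n\le\rho$ once $n^3$ exceeds a constant times $1+\log(1+\mathrm{err}_0/\rho)$. All these requirements hold for $n\ge n_1$, for some $n_1$ with
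$$n_1^3=O\bigl(1+\log(1+\mathrm{err}_0/\rho)\bigr).$$

Failed sprints in epochs $n\ge n_1$ thus give disjoint intervals $[s_n\nu^{K_n},2C_1s_n]\subset(0,\rho]$. Flatness is unaffected by a tilt. So there are at most $Z(x^*)$ such sprints, where $Z$ is the function of Lemma 6 for the untilted residual $V$.

As a function of $c$, the point $x^*$ solves $V(x^*)=c$. By Lemma 2, it lies in a fixed ball of radius $B_0\rho$. A $\Lambda$-Lipschitz map multiplies volume by at most $\Lambda^p$, so the law of $x^*$ has density $O(\rho^{-p})$. By Lemma 6 and Markov's inequality, $Z(x^*)=O(1/\zeta)$ with probability at least $1-\zeta$.

On this event, some epoch $\bar n\le n_1+O(1/\zeta)$ either reaches the stable pair exactly or starts a sprint that never returns. By (6) and (7), the error in the $i$-th round of each epoch $n\le\bar n$ is at most $e^{O(n^2)}\lambda^iE_n$. Multiplying over epochs gives $\mathrm{err}_t\le e^{O(\bar n^3)}\lambda^t\,\mathrm{err}_0$ for all $t$, as claimed. ∎

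### A.4 Proof of Theorem 6

*The instance.* Moving mass between $0$ and $\pm1$, and between $3$ and $4$, shows that
$$\mathcal W(P(u,b),P(u',b'))\le|u-u'|/\kappa+|b-b'|.$$
The four functions $\pm\mathbf 1_{\{0\}}\pm\mathbf 1_{\{4\}}$ are $1$-Lipschitz on $\mathcal Z$. Hence, for all $d,d'$,
$$|u(d)-u(d')|/\kappa+|b(d)-b(d')|\le\mathcal W(d,d').\tag{8}$$
Together these give $\mathcal W(\mathtt{Tr}(d;\theta),\mathtt{Tr}(d';\theta'))\le\varepsilon\mathcal W(d,d')+\frac{\varepsilon+\varepsilon^2}2|\theta-\theta'|$. So the map is $\varepsilon$-jointly sensitive.

We have $d_\theta=P(0,\varepsilon\theta/2)$. The residual of $\ell_c$ is therefore $x-\theta_S$, where
$$\theta_S=c+\int_0^{1/4}\sigma(v)\,dv\in[0,1].$$
Thus the stable pair is unique and regular. Write $u_t=u(d_t)$, $g=\varepsilon\kappa/2$ and $\theta_0=0$. Then
$$u_t=\min\bigl\{\tfrac14,\ \varepsilon(u_{t-1}+g|\theta_t-\theta_{t-1}|)\bigr\}\ge\varepsilon u_{t-1}>0.\tag{9}$$

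Fix $c$ and draw the signs independently and uniformly. We prove that the bound holds almost surely. Fubini's theorem then gives a single $\sigma$ that works for almost every $c$, since algorithms are measurable functions of their inputs and coins.

*Locating $\theta_S$.* The signs $\sigma_1,\dots,\sigma_j$ confine $\theta_S$ to the closed interval $I_j$ with center $c+\int_{h_j}^{1/4}\sigma$ and half-length $h_j$. The next sign selects the left or right third of $I_j$ as $I_{j+1}$. Define the $1$-Lipschitz function
$$F_j(\theta)=\max\{\operatorname{dist}(\theta,I_j),\,h_j/9\}.$$
For every $\theta$,
$$\frac13\le\frac{F_{j+1}(\theta)}{F_j(\theta)}\le13,\qquad\mathbb E\Bigl[\log\frac{F_{j+1}(\theta)}{F_j(\theta)}\Bigm|\sigma_1,\dots,\sigma_j\Bigr]\ge0.\tag{10}$$
The first claim holds because passing from $I_j$ to $I_{j+1}$ increases the distance by an amount between $0$ and $4h_j/3\le12F_j(\theta)$. For the second claim, if $\operatorname{dist}(\theta,I_j)\ge h_j/9$, the ratio is always at least $1$. Otherwise $F_j(\theta)=h_j/9$, and one of the two outer thirds is at distance at least $h_j/3$ from $\theta$. The ratio is then at least $3$ for one sign and at least $1/3$ for the other.

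*What the institution knows.* Let $j_t$ be the least $j$ with $h_j\le\min_{i\le t}u_i$. The observations $d_0,\dots,d_t$ involve only $\sigma_1,\dots,\sigma_{j_t}$. Let $\mathcal F_t$ be generated by these signs and the algorithm's coins. Then $\theta_t$, $u_t$ and $j_t$ are $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the signs after index $j_{t-1}$ are independent and uniform. By (9), $j_t-j_{t-1}\le\lceil\log_3(1/\varepsilon)\rceil$.

By (10), the variables
$$Y_t=\log\frac{F_{j_t}(\theta_t)}{F_{j_{t-1}}(\theta_t)}$$
are therefore uniformly bounded and satisfy $\mathbb E[Y_t\mid\mathcal F_{t-1}]\ge0$. Azuma's inequality and Borel–Cantelli give
$$\liminf_{t\to\infty}\frac1t\sum_{i\le t}Y_i\ge0\quad\text{almost surely.}\tag{11}$$

*A potential.* Let $\omega=\min\{1,g/27\}$ and
$$\Phi_t=\min_{\theta\in\Theta}F_{j_t}(\theta)\,\bigl(u_t+g|\theta-\theta_t|\bigr)>0.$$
The first factor measures the error of a candidate classifier. The second measures how unsettled the population would be after a move to it. We claim that
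$$\Phi_t\ge\varepsilon\omega\,e^{Y_t}\Phi_{t-1}\quad\text{whenever }u_t<1/4.\tag{12}$$
In such a round, $u_t=\varepsilon(u_{t-1}+g|\theta_t-\theta_{t-1}|)$. There are two cases.

If $j_t=j_{t-1}$, then $Y_t=0$. The triangle inequality gives $u_t+g|\theta-\theta_t|\ge\varepsilon(u_{t-1}+g|\theta-\theta_{t-1}|)$ for every $\theta$. Hence $\Phi_t\ge\varepsilon\Phi_{t-1}$.

If $j_t>j_{t-1}$, then $u_t<h_{j_t-1}=3h_{j_t}$, so $F_{j_t}\ge u_t/27$ everywhere. Since $F_{j_t}$ is $1$-Lipschitz, for every $\theta$,
$$
\begin{aligned}
F_{j_t}(\theta)\bigl(u_t+g|\theta-\theta_t|\bigr)
&\ge u_t\Bigl(F_{j_t}(\theta)+\frac g{27}|\theta-\theta_t|\Bigr)\\
&\ge\omega\,u_tF_{j_t}(\theta_t)\\
&=\varepsilon\omega\,e^{Y_t}F_{j_{t-1}}(\theta_t)\bigl(u_{t-1}+g|\theta_t-\theta_{t-1}|\bigr)\\
&\ge\varepsilon\omega\,e^{Y_t}\Phi_{t-1}.
\end{aligned}
$$
This proves (12).

*Conclusion.* By (8), $u_t\le\kappa\,\mathrm{err}_t$. If $u_t=1/4$ infinitely often, then $\limsup_t\mathrm{err}_t^{1/t}\ge1$ and we are done. Otherwise (12) holds from some round on, and (11) gives $\liminf_t\Phi_t^{1/t}\ge\varepsilon\omega$. Since $\theta_S\in I_{j_t}$ and $h_{j_t}\le u_t$,
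$$\Phi_t\le u_tF_{j_t}(\theta_t)\le u_t\max\{|\theta_t-\theta_S|,u_t\}\le\kappa^2\,\mathrm{err}_t^2.$$
Therefore $\limsup_t\mathrm{err}_t^{1/t}\ge\sqrt{\varepsilon\omega}=\min\{\sqrt\varepsilon,\varepsilon\sqrt{\kappa/54}\}$. ∎

### A.5 Proof of Theorem 7

(a) Take $\mathcal Z=\{-1,1\}$, $\Theta=[-1,1]$ and the squared loss. Let $\mathtt{Tr}(d;\theta)$ be the reflection of $d$ through $0$. This map is $1$-jointly sensitive, and the uniform distribution forms a stable pair with $\theta=0$. Starting from a point mass, the state alternates forever, whatever the institution does.

(b) For $a\in\{0,1\}^{\mathbb N}$, set
$$\psi\Bigl(\sum_{i\ge1}2a_i3^{-i}\Bigr)=\sum_{i\ge1}a_i4^{-i^2}.$$
If two sequences first differ at index $i$, their Cantor points are at least $3^{-i}$ apart. Their images are in the same strict order and are at most $\sum_{k\ge i}4^{-k^2}\le3^{-i}$ apart. Interpolating linearly across the gaps of the Cantor set gives a strictly increasing, $1$-Lipschitz function $\psi$ on $[0,1]$.

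Fix a hidden sequence $a$. Let $\varphi(u)$ be the Lebesgue measure of
$$(u,\infty)\cap\bigcup_{i:\,a_i=1}\bigl(4^{-i^2},\,2\cdot4^{-i^2}\bigr].$$
Take $\mathcal Z=\mathbb R^2$ and $\ell(z;\theta)=\theta^2/2-(2/\varepsilon)\theta z_2$, so that $\kappa=2/\varepsilon$. With $u=\mathbb E_{z\sim d}\,z_1$, let $\mathtt{Tr}(d;\theta)$ be the point mass at
$$\frac\varepsilon2\bigl(u,\ \theta-\psi(\theta)+\varphi(u)\bigr).$$
Both $\varphi$ and $\theta\mapsto\theta-\psi(\theta)$ are $1$-Lipschitz, so this map is $\varepsilon$-jointly sensitive. We have $\nabla R(d_\theta,\theta)=\psi(\theta)-\varphi(0)$. The unique stable classifier is therefore $\theta_S=\sum_i2a_i3^{-i}$.

Start from the point mass at $(1,0)$ and draw $a$ uniformly. The first coordinate in round $t$ is $(\varepsilon/2)^t$. Let $i=O(\sqrt t)$ be the least index with $2\cdot4^{-i^2}\le(\varepsilon/2)^t$. Flipping $a_i$ changes no observation before round $t$, so it does not change $\theta_t$. It moves $\theta_S$ by $2\cdot3^{-i}$. Hence
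$$\Pr\bigl[\,|\theta_t-\theta_S|\ge3^{-i}\,\bigr]\ge1/2.$$
By the reverse Fatou lemma, with probability at least $1/2$ this event occurs for infinitely many $t$, and then $\limsup_t\mathrm{err}_t^{1/t}\ge1$. By averaging, some fixed $a$ gives probability at least $1/2$ over the algorithm's coins alone. ∎
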